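# Minimum-Norm Regression under Adversarial Attacks without Rotational Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a linear predictor to $\ell_p$-attacks is governed by the dual norm of its parameter. For the minimum-norm interpolator with $n$ datapoints and $m>n$ features, Ribeiro and Schön gave an upper bound on the $\ell_2$-norm under rotational invariance, and a conjecture concerning the $\ell_1$-norm. We determine the $\ell_q$-norm for every $1\le q<\infty$ without rotational invariance. The features may be correlated and non-Gaussian, and need not be linear images of independent variables. The norm is within a factor $1\pm t$ of an explicit value, except with probability $2\exp(-ct^2\min\{n,m-n,m^{2/q}\})$. This holds for every signal and every $m>n$, and the exponent in our theorem is optimal up to the constant. The same guarantee holds for the adversarial risk. Earlier non-Gaussian formulas for these norms required independent entries and $m$ proportional to $n$, and had polynomial failure probability.

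## I. Introduction

A model that interpolates its training data can predict well and still react strongly to small changes in its input. In linear regression, the two properties can be separated exactly. If an adversary may move the input by $\delta$ in the $\ell_p$-norm, and $1/p+1/q=1$, then by [1, Lemma 1] the adversarial risk of a parameter $b$ is
$$R_p^{\rm adv}(b)=\mathbb E\max_{\|\Delta x\|_p\le\delta}\big(y_0-(x_0+\Delta x)^\top b\big)^2=\mathbb E\big(|y_0-x_0^\top b|+\delta\|b\|_q\big)^2. \tag{1}$$
Whether additional features help against an adversary therefore depends on what they do to the $\ell_q$-norm of the estimate.

Let $\hat\beta$ be the minimum-norm interpolator, $r$ the norm of the true parameter and $\sigma^2$ the noise variance. The main theorem of Ribeiro and Schön [1, Theorem 5] states that, for rotationally invariant sub-Gaussian features and $t<\sqrt{m/n}$,
$$\|\hat\beta\|_2\le r\frac{1+t}{\sqrt{m/n}}+\sigma\frac{1+t}{C\sqrt{m/n}-1} \tag{2}$$
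with probability $1-2e^{-ct^2n}$. Rotational invariance makes the row space of the data uniformly distributed. It excludes binary features and correlated features.

The closest later result is due to Han and Xu [2], who describe $\hat\beta$ by a Gaussian vector when $m\asymp n\asymp m-n$. At accuracy $t$, their failure probability is $Cme^{-ct^4m}$ for Gaussian features. For linear images of independent sub-Gaussian variables it is $Ct^{-13}m^{-1/6+3\vartheta}$, for any small $\vartheta>0$. They leave exponential bounds open [2, Remark 2]. Here we obtain such bounds, with the optimal exponent, for the quantities in (1).

### Contributions

1. We find *every $\ell_q$-norm of $\hat\beta$*, $1\le q<\infty$, with its exact leading constant and exponential tails (Theorem 1).
   - (a) Rotational invariance is replaced by concentration of the lengths of projections. Any well-conditioned covariance is allowed, and the noise may depend on the features.
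   - (b) The result is uniform in the signal, the noise level and the ratio $m/n$, which may tend to one or to infinity.
   - (c) The exponent cannot be improved, even for Gaussian data (Proposition 4).
2. We find the *adversarial risk* to the same accuracy (Theorem 2). This closes the factor of two between the bounds in [1].
3. For isotropic features, we make (2) *sharp and two-sided* (Corollary 3). We also show that the constant $0.8$ observed in [1] for the $\ell_1$-norm is $\sqrt{2/\pi}$, for all these feature distributions, when $m/n\to\infty$.

## II. Problem formulation

We observe $n$ independent copies $(x_i,y_i)$ of
$$x=\Sigma^{1/2}z\in\mathbb R^m,\qquad y=x^\top\beta+\epsilon,$$
where $m>n$. The test point $(x_0,y_0)$ is a further copy. With $X$ and $\mathbf y$ denoting the stacked data, the estimate is $\hat\beta=X^\dagger\mathbf y$. Its risk is $R(\hat\beta)$, where $R(b)=\mathbb E(y_0-x_0^\top b)^2$.

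We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, and $\|\cdot\|$ for the Euclidean or operator norm. For some $K\ge1$ we assume throughout:

- **A1.** $K^{-1}I\preceq\Sigma\preceq KI$.
- **A2.** $\mathbb Ezz^\top=I$, and $\big\|\,\|Pz\|-\sqrt{\operatorname{tr}P}\,\big\|_{\psi_2}\le K$ for every orthogonal projector $P$.
- **A3.** $\mathbb E[\epsilon z]=0$, $\mathbb E\epsilon^2=\sigma^2$ and $\|\epsilon\|_{\psi_2}\le K\sigma$.

We exclude the trivial case where both $\beta$ and $\sigma$ vanish. Put
$$d=m-n,\qquad N=\min\{n,d\},\qquad N_q=\min\{n,d,m^{2/q}\}.$$
Let $\lambda>0$ solve $\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)=n$, and define
$$\bar\beta=\Sigma(\Sigma+\lambda I)^{-1}\beta,\qquad R_*=\frac{\sigma^2+\|\Sigma^{1/2}(\beta-\bar\beta)\|^2}{1-\frac1n\operatorname{tr}\big(\Sigma^2(\Sigma+\lambda I)^{-2}\big)},\qquad \tau=\frac{\sqrt{nR_*}}m .$$
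We compare $\hat\beta$ with the Gaussian vector used in [2], [3]:
$$\beta^*=\bar\beta+\sqrt{R_*/n}\;\Sigma^{1/2}(\Sigma+\lambda I)^{-1}g,\qquad g\sim\mathcal N(0,I). \tag{3}$$
Here $g$ is independent of everything else. Set
$$M_q(b)=\big(\mathbb E\|\beta^*-b\|_q^q\big)^{1/q},\qquad M_q=M_q(0),\qquad a_*=\mathbb E|y_0-x_0^\top\beta^*|.$$

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K$ and $q$. They may change from line to line.

## III. Parameter norm and adversarial risk

**Theorem 1.** *Let $1\le q<\infty$, $b\in\mathbb R^m$ and $0<t\le1$. With probability at least $1-2\exp(-ct^2N_q)$,*
$$\big|\,\|\hat\beta-b\|_q-M_q(b)\big|\le t\min\{M_q(b),\ \tau m^{1/q}\}.$$

The choice $b=0$ gives the parameter norm, and $b=\beta$ gives the estimation error.

**Theorem 2.** *Let $1<p\le\infty$, $1/p+1/q=1$ and $0<t\le1$. With probability at least $1-2\exp(-ct^2N_q)$, simultaneously for all $\delta\ge0$,*
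$$\left|\frac{R_p^{\rm adv}(\hat\beta)}{R_*+2\delta M_qa_*+\delta^2M_q^2}-1\right|\le t.$$

Both theorems are proved in Sections IV and V.

### A. The assumptions

Assumption A2 holds when $z$ has independent, centered, sub-Gaussian coordinates of unit variance [4, Theorem 2.1]. It also holds for isotropic vectors whose convex Lipschitz functions have sub-Gaussian concentration. Examples are the uniform law on the sphere of radius $\sqrt m$ and isotropic laws with a bounded log-Sobolev constant.

Rotationally invariant features with $x\ne0$ and independent centered noise reduce to the spherical case. Indeed, dividing $(x_i,y_i)$ by $\|x_i\|/\sqrt m$ leaves $\hat\beta$ unchanged. Theorem 1 then applies whenever the rescaled noise $\sqrt m\,\epsilon/\|x\|$ satisfies A3, with its own variance in place of $\sigma^2$.

Some restriction on short feature vectors is needed, also for (2). Take $x$ uniform in direction, with length uniform on $[0,\sqrt{3m}]$. This law is isotropic, rotationally invariant and sub-Gaussian. If $\beta=0$ and the noise is a random sign, then $\|\hat\beta\|_2\ge\max_i\|x_i\|^{-1}\ge n/\sqrt{3m}$ with probability at least $1-1/e$. This exceeds the order $\sqrt{n/m}$ in (2).

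### B. Isotropic feature model

Let $\Sigma=I$ and $r=\|\beta\|$. Then $\beta^*=\frac nm\beta+\tau g$ and $R_*=r^2d/m+\sigma^2m/d$.

**Corollary 3.** *If $\Sigma=I$ and $0<t\le\sqrt{m/n}$, then with probability at least $1-2\exp(-ct^2N)$,*
$$\big|\,\|\hat\beta\|_2-M_2\big|\le tM_2,\qquad M_2^2=\frac{r^2}{m/n}+\frac{\sigma^2}{m/n-1}.$$

The range $t>1$ is treated in the Appendix. When $m/n$ is bounded away from one, we have $N\asymp n$, so the probability has the same form as in (2).

For $q=1$, the triangle inequality gives $0\le M_1-\sqrt{2nR_*/\pi}\le rn/\sqrt m$. Hence, if $n\to\infty$ and $m/n\to\infty$ at any rates,
$$\frac{\|\hat\beta\|_1}{\sqrt{n(r^2+\sigma^2)}}\to\sqrt{2/\pi}\approx0.798\quad\text{in probability}.$$
With $\sigma=0$, this is the behavior conjectured in [1] for uniformly random projections. For bounded $m/n$, the value $M_1$ also depends on the direction of $\beta$.

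### C. Sharpness

**Proposition 4.** *Let $x\sim\mathcal N(0,I)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ be independent, and let $\beta=0$. For all $m>n$ and $1\le q<\infty$, there is a vector $b$ such that*
$$\mathbb P\Big(\big|\,\|\hat\beta-b\|_q-M_q(b)\big|>cN_q^{-1/2}M_q(b)\Big)\ge\tfrac14.$$
*One can take $b=0$ when $N_q=N$, in particular when $q\le2$.*

The proof is in the Appendix. It follows that $N_q$ cannot be replaced in Theorem 1 by a quantity of larger order.

## IV. Adding one datapoint at a time

We construct a path from $\bar\beta$ to $\hat\beta$ that is almost a martingale. This section controls Euclidean quantities along the path. Section V compares its increments with Gaussian ones.

### A. Preliminaries

**Lemma 5.** *For all $b$ and all symmetric $M$,*
$$\|z^\top b\|_{\psi_2}\le C\|b\|,\qquad \|z^\top Mz-\operatorname{tr}M\|_{L^2}\le C\big(\|M\|\operatorname{tr}|M|\big)^{1/2}.$$

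*Proof.* The first bound is A2 for rank one. Assumption A2 also gives $\|z^\top Pz-\operatorname{tr}P\|_{L^2}\le C\sqrt{\operatorname{tr}P}$. For $M\succeq0$, write $M=\int_0^{\|M\|}P_s\,ds$, where $P_s$ is the spectral projector for $(s,\infty)$. Now apply the Minkowski and Cauchy–Schwarz inequalities. A general $M$ is split into its positive and negative parts. ∎

Let $\mathcal F_k$ be generated by the first $k$ datapoints, with conditional expectation $\mathbb E_k$ and conditional probability $\mathbb P_k$. We use the following standard form of Bernstein's inequality.

**Lemma 6.** *Let $(\xi_k)$ be adapted. Suppose that, conditionally on $\mathcal F_{k-1}$, $\|\xi_k\|_{L^4}\le b_k$ and $\|\xi_k\|_{\psi_1}\le a$, with $b_k$ and $a$ deterministic. With probability at least $1-2e^{-u}$,*
$$\max_k\Big|\sum_{i\le k}(\xi_i-\mathbb E_{i-1}\xi_i)\Big|\le C\Big(\sqrt{u\textstyle\sum_kb_k^2}+ua\Big).$$

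*Proof.* We may center $\xi_k$. For $|s|\le c/a$, Cauchy–Schwarz gives $\mathbb E_{k-1}e^{s\xi_k}\le1+s^2\mathbb E_{k-1}[\xi_k^2e^{|s\xi_k|}]\le e^{Cs^2b_k^2}$. Apply the maximal inequality to the exponential supermartingale and optimize over $s$. ∎

When conditional estimates hold only on an event in $\mathcal F_{k-1}$, we apply Lemma 6 with $\xi_k$ set to zero outside that event.

### B. The path

Put $\theta=\Sigma^{1/2}\beta$, $A=n\lambda\Sigma^{-1}$, $A_k=A+(n-k)I$ and $d_k=m-k$. Since
$$\frac{n\lambda}d=\frac{\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)}{\operatorname{tr}(\Sigma+\lambda I)^{-1}}\in[K^{-1},K],$$
the eigenvalues of $A_k$ are $\asymp d_k$ and equal $d_k+O(d)$.

Let $\Pi_k$ project onto $\{z_1,\dots,z_k\}^\perp$, and define
$$Q_k=(\Pi_kA_k\Pi_k)^\dagger,\qquad G_k=(\Pi_{k-1}A_k\Pi_{k-1})^\dagger,\qquad D_k=z_k^\top G_kz_k.$$
The matrix $G_k$ is $\mathcal F_{k-1}$-measurable. The nonzero eigenvalues of $Q_k$ and $G_k$ are
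$$\asymp d_k^{-1}\quad\text{and equal to}\quad d_k^{-1}+O(d/d_k^2). \tag{4}$$
We have $Q_0=\frac1n\Sigma(\Sigma+\lambda I)^{-1}$, so $\operatorname{tr}Q_0=1$. With $\omega=\operatorname{tr}Q_0^2\asymp1/m$, set
$$\Gamma_k=\frac1{1-k\omega}=\frac1{\operatorname{tr}(A_kQ_0^2)}\asymp\frac m{d_k}. \tag{5}$$

Let $\mathcal E_k$ be the event that $d_i/2\le\|\Pi_{i-1}z_i\|^2\le2d_i$ for all $i\le k$. On $\mathcal E_{k-1}$ the rank of $\Pi_{k-1}$ is $d_k+1$, so A2 gives $\mathbb P_{k-1}(\mathcal E_k^c)\le Ce^{-cd_k}$. Thus $\mathbb P(\mathcal E_n^c)\le Ce^{-cd}$. On $\mathcal E_k$ we have $D_k\asymp1$ and $\|G_kz_k\|^2\le C/d_k$.

On $\mathcal E_k$, define
$$\theta_k=\arg\min\big\{b^\top Ab+(n-k)\|b-\theta\|^2:\ z_i^\top b=y_i\text{ for }i\le k\big\},$$
and put $e_k=\theta-\theta_k$ and $h_k=\sigma^2+\|e_k\|^2$. At the endpoints,
$$\theta_0=\Sigma^{1/2}\bar\beta,\qquad\theta_n=\Sigma^{1/2}\hat\beta,\qquad h_n=R(\hat\beta),\qquad h_0\Gamma_n=R_*.$$
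The updates are
$$Q_{k-1}=G_k(I+G_k)^{-1},\qquad Q_k=G_k-G_kz_kz_k^\top G_k/D_k, \tag{6}$$
$$\theta_k-\theta_{k-1}=G_k\big(\eta_kz_k/D_k-e_{k-1}\big),\qquad \eta_k=\epsilon_k+z_k^\top(I+G_k)e_{k-1}. \tag{7}$$
The identities (6) follow from $A_{k-1}=A_k+I$ and the Schur complement formula.

To check (7), call its right side $\Delta$. It is orthogonal to $z_1,\dots,z_{k-1}$, and $z_k^\top\Delta=y_k-z_k^\top\theta_{k-1}$. So $\theta_{k-1}+\Delta$ is feasible. Optimality of $\theta_{k-1}$ gives
$$\Pi_{k-1}\big(A_k(\theta_{k-1}+\Delta)-(n-k)\theta\big)=\Pi_{k-1}(e_{k-1}+A_k\Delta)=\eta_k\Pi_{k-1}z_k/D_k.$$
This vector is annihilated by $\Pi_k$, which is the optimality condition for $\theta_k$.

### C. Euclidean quantities along the path

In this subsection $1\le u\le d$, and
$$\rho_k=d_k^{-1/2}+\sqrt{ud}/d_k.$$
Statements about the path include the assertion that $\mathcal E_n$ holds.

**Lemma 7.** *With probability at least $1-Ce^{-cu}$, for all $1\le k\le n$,*
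$$|\operatorname{tr}Q_k-1|+|\operatorname{tr}G_k-1|\le C\sqrt{ud}/d_k.$$

*Proof.* The number $\bar g_k=\operatorname{tr}(G_kQ_{k-1})/\operatorname{tr}Q_{k-1}$ is a weighted average of the nonzero eigenvalues of $G_k$. By (6), $G_k-Q_{k-1}=G_kQ_{k-1}$. Hence $\operatorname{tr}G_k=(1+\bar g_k)\operatorname{tr}Q_{k-1}$, and on $\mathcal E_k$,
$$\operatorname{tr}Q_k-1=(1+\bar g_k)(\operatorname{tr}Q_{k-1}-1)-\xi_k,$$
where $\xi_k=\mathbf 1_{\mathcal E_k}z_k^\top Mz_k/D_k$ and $M=G_k(G_k-\bar g_kI)$.

By (4), $|\xi_k|\le Cd/d_k^2$ and $\|M\|\le Cd/d_k^3$. The choice of $\bar g_k$ gives $\operatorname{tr}M=\operatorname{tr}(Q_{k-1}M)=O(d/d_k^3)$. Lemma 5 therefore yields $\mathbb E_{k-1}|\xi_k|\le Cd\,d_k^{-5/2}$.

The product $P_k=\prod_{i\le k}(1+\bar g_i)$ is $\mathcal F_{k-1}$-measurable. Since $\prod_{i\le k}(1+1/d_i)=m/d_k$ and $\sum_id/d_i^2\le2$, (4) gives $P_k\asymp m/d_k$. Solving the recursion,
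$$\operatorname{tr}Q_k-1=-P_k\sum_{i\le k}\xi_i/P_i.$$
The summands are bounded by $Cd/(md_i)$, and their conditional means by $Cd/(md_i^{3/2})$. By Lemma 6, all partial sums are $O(\sqrt{ud}/m)$ with the required probability. This proves the bound for $Q_k$. The bound for $G_k$ follows because $\bar g_k\le C/d_k$. ∎

Define $\hat\Gamma_k=\exp\big(\sum_{i\le k}\operatorname{tr}G_i^2\big)$. On $\mathcal E_n$, (4) gives $\operatorname{tr}G_i^2=1/d_i+O(d/d_i^2)$, so $\hat\Gamma_k\asymp m/d_k\asymp\Gamma_k$.

**Lemma 8.** *With probability at least $1-Ce^{-cu}$, we have $\max_k|h_k/(h_0\hat\Gamma_k)-1|\le C\sqrt{u/d}$.*

*Proof.* Condition on $\mathcal F_{k-1}$. Suppose that $\mathcal E_{k-1}$ holds, that $h=h_{k-1}>0$, and that $\operatorname{tr}G_k$ satisfies the bound of Lemma 7. Drop the index $k$, and write $e=e_{k-1}$, $e'=(I+G)e$ and $\chi=\mathbf 1_{\mathcal E_k}/D$. Then $\chi\le C$, and Lemma 5 gives
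$$\|\chi-1\|_{L^2}\le C\rho_k,\qquad\big\|\chi^2\|Gz\|^2-\operatorname{tr}G^2\big\|_{L^2}\le C\rho_k/d_k. \tag{8}$$
By (7), on $\mathcal E_k$ we have $h_k=h(1+\xi_k)$, where
$$h\,\xi_k=2e^\top Ge+\|Ge\|^2-2\chi\eta\,z^\top Ge'+\chi^2\eta^2\|Gz\|^2.$$
Here $\|\eta\|_{\psi_2}\le C\sqrt h$, $\|z^\top Ge'\|_{\psi_2}\le C\sqrt h/d_k$ and $\chi^2\|Gz\|^2\le C/d_k$. Thus $\|\xi_k\|_{\psi_1}\le C/d_k$.

By A3, $\mathbb E_{k-1}[\eta z^\top Ge']=e^\top Ge+O(h/d_k^2)$ and $\mathbb E_{k-1}\eta^2=h(1+O(1/d_k))$. The terms $e^\top Ge$ cancel, and (8) with Cauchy–Schwarz gives
$$\mathbb E_{k-1}\xi_k=\operatorname{tr}G_k^2+O(\rho_k/d_k).$$

The variable $\mathbf 1_{|\xi_k|\le1/2}\log(1+\xi_k)$ is at most $2|\xi_k|$ in absolute value and differs from $\xi_k$ by at most $2\xi_k^2$. So it satisfies the same estimates for the $\psi_1$-norm and the mean. Also, $\mathbb P_{k-1}(|\xi_k|>1/2)\le Ce^{-cd_k}$. Since $\sum_k\rho_k/d_k\le C\sqrt{u/d}$, Lemmas 6 and 7 give $\max_k|\log(h_k/(h_0\hat\Gamma_k))|\le C\sqrt{u/d}$ with the required probability. ∎

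The factor $\hat\Gamma_k$ depends on neither the signal nor the noise. We can therefore apply Lemma 8 to auxiliary noiseless problems built from the same $z_i$.

**Lemma 9.** *For every unit vector $b$, $0\le k\le n$ and $s\ge d_k$, we have $\mathbb P(\|\Pi_kb\|^2>Cs/m)\le Ce^{-cs}$.*

*Proof.* The claim is trivial unless $d'=\lceil s\rceil<m$. Apply Lemma 8 to the first $n'=m-d'\le k$ vectors, with covariance $I$, signal $b$, no noise and $u=d'$. In that problem $h_0=(d'/m)^2$, $h_{n'}=\|\Pi_{n'}b\|^2$ and $\hat\Gamma_{n'}\le Cm/d'$. Finally, $\|\Pi_kb\|\le\|\Pi_{n'}b\|$. ∎

From now on, $\bar q=\max\{q,2\}$.

**Lemma 10.** *Let $\nu$ be a deterministic probability distribution of a nonzero vector $v$. With probability at least $1-Ce^{-cu}$,*
$$\max_k\Big|\frac{h_k}{h_0\Gamma_k}-1\Big|+\bigg\|\max_k\Big|\frac{\|Q_kv\|^2}{\Gamma_k\|Q_0v\|^2}-1\Big|\bigg\|_{L^{2\bar q}(\nu)}\le C\sqrt{u/d}.$$

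*Proof.* Put
$$\Xi(v)=\mathbf 1_{\mathcal E_n}\max_k\Big|\frac{\|Q_kv\|^2}{\hat\Gamma_k\|Q_0v\|^2}-1\Big|.$$
We claim that $\mathbb P(\Xi(v)>s)\le Ce^{-cd\min\{s,s^2\}}$. Without noise, $e_k=Q_kA\theta$. So for $s$ below any fixed constant, the claim follows from Lemma 8 with $\theta=A^{-1}v$. For large $s$, note that the ratio in $\Xi(v)$ is at most $C(m/d_k)\|\Pi_kv\|^2/\|v\|^2$. Lemma 9 then bounds the probability by $\sum_kCe^{-csd_k}\le Ce^{-csd}$.

For $j=2\bar qu$, the claim gives $\|\Xi(v)\|_{L^j}\le C\sqrt{u/d}$. By Jensen's inequality, Fubini's theorem and Markov's inequality,
$$\mathbb P\big(\|\Xi\|_{L^{2\bar q}(\nu)}>C\sqrt{u/d}\big)\le e^{-u}. \tag{9}$$

It remains to replace $\hat\Gamma_k$ by $\Gamma_k$. Expand the identity $\operatorname{tr}Q_k=\operatorname{tr}(A_kQ_k^2)$ in an orthonormal eigenbasis $v_1,\dots,v_m$ of $A$. By (5), $\Gamma_k\operatorname{tr}Q_k$ is an average of the ratios $\|Q_kv_i\|^2/\|Q_0v_i\|^2$, with weights at most $C/m$. Hence, on $\mathcal E_n$,
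$$\big|\Gamma_k\operatorname{tr}Q_k/\hat\Gamma_k-1\big|\le\frac Cm\sum_i\Xi(v_i).$$
Apply (9) to the uniform distribution on this basis, and use Lemma 7. This gives $\Gamma_k/\hat\Gamma_k=1+O(\sqrt{u/d})$ for all $k$. Lemma 8 and (9) complete the proof. ∎

## V. Non-asymptotic results for the $\ell_q$-norms

The coordinates of $\hat\beta$ and its predictions at test points are both linear functionals of $\theta_n$, and we treat them together.

Let $\nu$ be a deterministic distribution of a pair $(v,\mu)\in\mathbb R^m\times\mathbb R$. We write $\nu[f]$ for the integral and $|f|_s$ for the $L^s(\nu)$-norm, and $s'$ is the exponent conjugate to $s$. Norms written $\|\cdot\|_{L^s}$ or $\|\cdot\|_{\psi_i}$ refer to the randomness of the data.

Let $w_j$ be the $j$-th column of $\Sigma^{-1/2}$. Call $\nu$ *admissible* if $\|Q_0v\|=1$, $|\mu|_q<\infty$, and one of the following holds:

- (i) $v=w_j/\|Q_0w_j\|$ for a random index $j$ that takes each value with probability at most $C/m$;
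- (ii) $q\le2$ and $\nu[vv^\top]\preceq CmI$.

For $q\le2$, (i) implies (ii), because $Q_0\asymp I/m$. Let $\gamma$ be a standard normal variable, and define the functions
$$W_k=v^\top(\theta_k-\theta_0)/\sqrt{nR_*}.$$

**Proposition 11.** *For admissible $\nu$ and $0<t\le1$, with probability at least $1-2\exp(-ct^2N_q)$,*
$$\Big|\,|\mu+W_n|_q-\big(\nu[\mathbb E_\gamma|\mu+\gamma|^q]\big)^{1/q}\Big|\le t.$$

Write $L=N_q$. After adjusting $c$, it suffices to prove an error bound $Ct$ with failure probability $Ce^{-ct^2L}$, for $L^{-1/2}\le t\le t_0$ and a small constant $t_0$. Fix such a $t$ and put $u=t^2L\in[1,d]$.

### A. The increments

Define
$$\alpha_k^2=\frac{\Gamma_{k-1}\Gamma_k}{n\Gamma_n},\quad\zeta_k=\frac{\eta_k}{\sqrt{h_0\Gamma_{k-1}}},\quad\bar e_k=\frac{e_{k-1}}{\sqrt{h_0\Gamma_{k-1}}},\quad S_kb=\frac{v^\top G_kb}{\sqrt{\Gamma_k}},\quad\kappa_k=\frac{\|G_kv\|^2}{\Gamma_k}.$$
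Thus $S_k$ maps vectors to functions of $v$, and (7) becomes
$$W_k-W_{k-1}=\alpha_kS_k(\zeta_kz_k/D_k-\bar e_k).$$
The weights satisfy
$$\sum_k\alpha_k^2=1,\qquad\alpha_k^2\le\frac CN,\qquad\rho_k+\alpha_k\le Ct,\qquad\sum_k\alpha_k(\rho_k+\alpha_k)\le C\sqrt u. \tag{10}$$
The first relation follows by summing $\Gamma_k-\Gamma_{k-1}=\omega\Gamma_{k-1}\Gamma_k$. The others follow from $\alpha_k^2\asymp md/(nd_k^2)$, $N\asymp nd/m$, $\sum_kd_k^{-3/2}\le CNd^{-3/2}$ and $\sum_kd_k^{-2}\le2/d$.

Put $L_k=\min\{d_k,m^{2/\bar q}\}\ge L$. Let $\mathcal H_k\in\mathcal F_{k-1}$ be the event that $\mathcal E_{k-1}$ holds and
$$|\operatorname{tr}G_k-1|\le C\rho_k,\qquad\Big|\frac{h_{k-1}}{h_0\Gamma_{k-1}}-1\Big|\le Ct,\qquad|\kappa_k-1|_{2\bar q}\le Ct, \tag{11}$$
$$|S_kb|_{\bar q}\le CL_k^{-1/2}\|b\|\quad\text{for all }b. \tag{12}$$

**Lemma 12.** *For suitable constants, all the events $\mathcal H_k$ hold with probability at least $1-Ce^{-cu}$.*

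*Proof.* By (5) and (6), $\kappa_k=(1+O(1/d))\|Q_{k-1}v\|^2/\Gamma_{k-1}$. So (11) follows from Lemmas 7 and 10. In case (ii), (12) is immediate from (4) and (5).

It remains to treat case (i) with $q>2$. For each $i\le m$, take a $1/2$-net of the unit sphere in every $i$-dimensional coordinate subspace. These nets can be chosen with at most $(5em/i)^i$ points in total. Apply Lemma 9 to the images of these points under $\Sigma^{-1/2}$, with $s$ a large multiple of $d_k+i\log(em/i)$. Outside an event of probability $Ce^{-d_k}$, for all $i$ and all unit vectors $w$ with at most $i$ nonzero entries,
$$\|\Pi_{k-1}\Sigma^{-1/2}w\|^2\le C\big(d_k+i\log(em/i)\big)/m.$$
Let $b$ be a unit vector in the range of $\Pi_{k-1}$. By duality, the $i$-th largest absolute entry of $\Sigma^{-1/2}b$ is at most $Cm^{-1/2}(d_k/i+\log(em/i))^{1/2}$. Summing $q$-th powers gives
$$\|\Sigma^{-1/2}b\|_q\le Cm^{-1/2}\big(\sqrt{d_k}+m^{1/q}\big).$$
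For arbitrary $b$, we have $|S_kb|_q\le Cm^{1-1/q}\Gamma_k^{-1/2}\|\Sigma^{-1/2}G_kb\|_q$. By (4) and (5), this is at most $C(m^{-1/q}+d_k^{-1/2})\|b\|$. A union bound over $k$ finishes the proof. ∎

We need the following consequence of generic chaining and Talagrand's majorizing measure theorem [5, Theorems 8.5.5 and 8.6.1]. Suppose that $\|z^\top b\|_{\psi_2}\le C\|b\|$ for all $b$, and that a seminorm satisfies $\mathsf n(b)\le l\|b\|$. Then $\mathsf n(z)\le C(\mathbb E\,\mathsf n(g)+l\sqrt s)$ with probability at least $1-2e^{-s}$.

On $\mathcal H_k$ we have $\mathbb E_g|S_kg|_{\bar q}\le C|\kappa_k|_{\bar q/2}^{1/2}\le C$. By (12), taking $s=L_k$ gives $|S_kz_k|_{\bar q}\le C_1$ with conditional probability at least $1-2e^{-L_k}$, for a constant $C_1$. Define
$$\mathcal G_k=\mathcal E_k\cap\{|S_kz_k|_{\bar q}\le C_1,\ |\zeta_k|\le1/\alpha_k\},\qquad Y_k=\mathbf 1_{\mathcal G_k}S_k(\zeta_kz_k/D_k-\bar e_k).$$
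On $\mathcal H_k$, we have $\|\bar e_k\|\le C$ and, conditionally, $\|\zeta_k\|_{\psi_2}\le C$. Therefore
$$\mathbb P_{k-1}(\mathcal G_k^c)\le Ce^{-cL_k}+2e^{-c/\alpha_k^2}\le C(d_k^{-1}+\alpha_k^2), \tag{13}$$
where we used $L_k\ge d_k^{2/\bar q}$. The middle expression sums over $k$ to at most $Ce^{-cL}$. Indeed, $e^{-cL_k}\le e^{-cd_k}+e^{-cm^{2/\bar q}}$, and $e^{-c/\alpha_k^2}\le C\alpha_k^2e^{-c'N}$. So all the events $\mathcal H_k\cap\mathcal G_k$ hold with probability at least $1-Ce^{-cu}$.

**Lemma 13.** *On $\mathcal H_k$, conditionally on $\mathcal F_{k-1}$, the following hold for every $\mathcal F_{k-1}$-measurable function $f$ of $(v,\mu)$.*

- *(a) $|Y_k|_{\bar q}\le C(1+\min\{|\zeta_k|,1/\alpha_k\})$. For each $v$, $\|Y_k\|_{\psi_1}\le C\sqrt{\kappa_k}$.*
- *(b) If $|f|_{\bar q'}\le1$, then $\|\nu[fY_k]\|_{\psi_1}\le CL^{-1/2}$ and $|\mathbb E_{k-1}\nu[fY_k]|\le CL^{-1/2}(\rho_k+\alpha_k)$.*
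- *(c) If $f\ge0$ and $|f|_{(\bar q/2)'}\le1$, then $|\mathbb E_{k-1}\nu[f(Y_k^2-1)]|\le Ct$.*

*Proof.* Drop the index $k$ and let $\chi=\mathbf 1_{\mathcal G}/D\le C$. By Lemma 5, (11) and (13), $\|\chi-1\|_{L^2}\le C(\rho_k+\alpha_k)$.

Part (a) follows from the definition of $\mathcal G$, from (12), and from the bounds $\|Sz\|_{\psi_2}+|S\bar e|\le C\sqrt\kappa$ for each $v$.

For (b), Hölder's inequality and (12) show that $\nu[f\,Sb]=l^\top b$ for a vector $l$ with $\|l\|\le CL^{-1/2}$. This gives the $\psi_1$-bound. Since $\mathbb E_{k-1}[\zeta z]=(I+G)\bar e$,
$$\mathbb E_{k-1}\nu[fY]=\mathbb E_{k-1}[(\chi-1)\zeta\,l^\top z]+l^\top G\bar e+\mathbb P_{k-1}(\mathcal G^c)\,l^\top\bar e.$$
Each term is $O(\|l\|(\rho_k+\alpha_k))$.

For (c), define $M\succeq0$ by $b^\top Mb=\nu[f(Sb)^2]$. Then $\|M\|\le C/L$ and $\operatorname{tr}M=\nu[f\kappa]=\nu[f]+O(t)$. Lemma 5 gives $\|z^\top Mz-\nu[f]\|_{L^2}\le Ct$. By Hölder's inequality and $|S\bar e|_{\bar q}\le CL^{-1/2}$,
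$$\nu[fY^2]=\chi^2\zeta^2z^\top Mz+O\big((1+|\zeta|)L^{-1/2}\big).$$
Finally, $\mathbb E_{k-1}[\chi^2\zeta^2]=\mathbb E_{k-1}\zeta^2+O(t)=1+O(t)$ by (11). The claim follows from Cauchy–Schwarz. ∎

### B. Comparison with Gaussian increments

Define
$$\phi_s(w)=\mathbb E_\gamma|w+s\gamma|^q,\qquad s_k^2=t^2+\sum_{i>k}\alpha_i^2,\qquad F_k=\nu[\phi_{s_k}(\mu+W_k)].$$
If the increments of $W_k$ were independent $\mathcal N(0,\alpha_k^2)$ variables for each $v$, then $F_k$ would be a martingale. Put
$$B=1+|\mu|_q,\qquad\Lambda=\sum_k\alpha_k^2s_k^{q-\bar q-1}.$$
Note that $F_0\asymp B^q$ and $t\le s_k\le s_{k-1}\le Cs_k$. Comparison with an integral shows that $\sum_k\alpha_k^2s_k^{-a}$ is bounded for each fixed $a<2$, and is at most $C\log(e/t)$ for $a=2$. So $\Lambda\le C$ for $q>1$, and $\Lambda\le C\log(e/t)$ for $q=1$.

**Lemma 14.** *For $L^{-1/2}\le t\le t_0$, with probability at least $1-Ce^{-ct^2L}$,*
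$$\max_k|F_k-F_0|\le Ct(1+\Lambda)B^{q-1}.$$

*Proof.* For $0<s\le2$,
$$|\phi_s'(w)|\le C(1+|w|)^{q-1},\qquad|\phi_s''(w)|+s|\phi_s'''(w)|\le Cs^{q-\bar q}(1+|w|)^{\bar q-2}. \tag{14}$$
For $q\ge2$, differentiate $|w|^q$ twice and put the third derivative on the Gaussian density. For $q<2$, use $\phi_s(w)=s^q\phi_1(w/s)$. The derivative $f$ of $|w|^q$ then satisfies $|f(w+\gamma)-f(w)|\le C(1+|\gamma|)$, so Gaussian integration by parts shows that $\phi_1''$ and $\phi_1'''$ are bounded.

Condition on $\mathcal F_{k-1}$ and work on $\mathcal H_k'=\mathcal H_k\cap\{F_{k-1}\le F_0+B^q\}$. Write $s=s_k$, $\phi=\phi_s$ and $V=\mu+W_{k-1}$. Jensen's inequality gives $|V|_q\le F_{k-1}^{1/q}\le CB$.

By (14), the remainder $\Psi(h)=\phi(V+h)-\phi(V)-\phi'(V)h$ satisfies
$$\begin{aligned}|\Psi(h)|&\le Cs^{q-\bar q}(1+|V|+|h|)^{\bar q-2}h^2,\\ |\Psi(h)-\tfrac12\phi''(V)h^2|&\le Cs^{q-\bar q-1}(1+|V|+|h|)^{\bar q-2}|h|^3.\end{aligned} \tag{15}$$
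Since $\phi_{s_{k-1}}(V)=\mathbb E_\gamma\phi(V+\alpha_k\gamma)$, on $\mathcal G_k$ we have $F_k-F_{k-1}=\xi_k+\xi_k'$, where
$$\xi_k=\alpha_k\nu[\phi'(V)Y_k],\qquad\xi_k'=\nu\big[\Psi(\alpha_kY_k)-\mathbb E_\gamma\Psi(\alpha_k\gamma)\big].$$

*The linear terms.* We have $|\phi'(V)|_{\bar q'}\le|\phi'(V)|_{q'}\le CB^{q-1}$. By Lemma 13(b), Lemma 6 and (10), with probability at least $1-2e^{-u}$ all partial sums of the $\xi_k$ are bounded by
$$CB^{q-1}L^{-1/2}\big(\sqrt u+u/\sqrt N\big)\le CtB^{q-1}.$$

*The remainders.* We claim that
$$\|\xi_k'\|_{\psi_1}\le\frac{CB^{q-1}}{Nt},\qquad\|\xi_k'\|_{L^4}\le CB^{q-1}\alpha_k^2s_k^{q-\bar q},\qquad|\mathbb E_{k-1}\xi_k'|\le CtB^{q-1}\alpha_k^2s_k^{q-\bar q-1}. \tag{16}$$
We estimate the term containing $Y_k$, using $B^{\bar q-2}\le B^{q-1}$. The Gaussian term is bounded directly by (15).

For the first bound, Hölder's inequality and Lemma 13(a) give
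$$|\nu[\Psi(\alpha_kY_k)]|\le Cs^{q-\bar q}B^{\bar q-2}\alpha_k^2(1+\zeta_k^2),$$
and $s^{q-\bar q}\le C/t$.

For the second, (15) and the pointwise bound in Lemma 13(a) give
$$\|\Psi(\alpha_kY_k)\|_{L^4}\le C\alpha_k^2s^{q-\bar q}(1+|V|+\sqrt{\kappa_k})^{\bar q-2}\kappa_k.$$
Integrate against $\nu$, using the Minkowski and Hölder inequalities and $|\kappa_k|_{2\bar q}\le C$.

For the third, the same calculation with $\kappa_k^{3/2}$ in place of the last factor bounds the cubic remainder by $CB^{\bar q-2}\alpha_k^3s^{q-\bar q-1}$. The quadratic term is $\frac12\alpha_k^2\mathbb E_{k-1}\nu[\phi''(V)(Y_k^2-1)]$. As $\phi''\ge0$, Lemma 13(c) bounds it by $CtB^{\bar q-2}\alpha_k^2s^{q-\bar q}$. Since $\alpha_k\le Ct$ and $s\le2$, this proves (16).

Because $2(q-\bar q)\ge q-\bar q-1$, the squares of the $L^4$-bounds sum to at most $CB^{2q-2}\Lambda/N$. By Lemma 6, with probability at least $1-2e^{-u}$ all partial sums of the $\xi_k'$ are bounded by
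$$CB^{q-1}\big(t\Lambda+\sqrt{u\Lambda/N}+u/(Nt)\big)\le Ct(1+\Lambda)B^{q-1}.$$

Choose $t_0$ so that the two partial-sum bounds add up to at most $B^q$. If these bounds and all the events $\mathcal H_k\cap\mathcal G_k$ hold, induction on $k$ shows that every $\mathcal H_k'$ holds. The lemma follows. ∎

For $q=1$, which corresponds to $\ell_\infty$-attacks, Lemma 14 loses a logarithm. We remove it by showing that $\mu+W_k$ is rarely close to the kink of the absolute value.

**Lemma 15.** *If $q=1$ and $L^{-1/2}\le t\le t_0^2$, then $\max_k|F_k-F_0|\le Ct$ with probability at least $1-Ce^{-ct^2L}$.*

*Proof.* Apply Lemma 14 with $\sqrt t$ in place of $t$, to the shifts $\mu$ and $\mu\pm w$, where $w$ runs over the powers of two in $[t^{1/4},8]$. Since $tL\ge1/t$, the total failure probability is at most $C\log(e/t)e^{-ctL}\le Ce^{-c't^2L}$.

We have $|a+w|+|a-w|-2|a|=2(w-|a|)_+$. The function $(w-|\cdot|)_+$ has expectation at most $w^2$ under any normal law of variance at least one. So, with $\tilde s_k^2=t+\sum_{i>k}\alpha_i^2$, for all $k$ and all these $w$,
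$$\nu\big[\mathbb E_\gamma(w-|\mu+W_k+\tilde s_k\gamma|)_+\big]\le w^2+C\sqrt t\log(e/t)\le w^2+Ct^{3/8}.$$
Use this at time $k-1$ with $w\in[2s_k^{1/4},4s_k^{1/4})$. Then $\tilde s_{k-1}\le C\sqrt{s_k}\le Cw$, so the integrand is at least $cw$ wherever $|\mu+W_{k-1}|\le s_k^{1/4}$. As $t\le s_k$, it follows that
$$\nu\big(|\mu+W_{k-1}|\le s_k^{1/4}\big)\le Cs_k^{1/8}. \tag{17}$$

Condition (17) is $\mathcal F_{k-1}$-measurable. Add it to $\mathcal H_k'$ and repeat the proof of Lemma 14. Now $\phi''$ is twice the $\mathcal N(0,s^2)$ density. Hence both right sides of (15) can be multiplied by
$$C\big(\mathbf 1_{|V|\le s^{1/4}}+s+|h|s^{-1/4}\big). \tag{18}$$
Indeed, this factor is at least one unless $|V|>s^{1/4}$ and $|h|\le s^{1/4}/2$. In that case the segment from $V$ to $V+h$ stays at distance at least $s^{1/4}/2$ from zero. There the bounds on $\phi''$ and $\phi'''$ gain a factor $C\exp(-s^{-3/2}/16)\le Cs$.

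For $h=\alpha_kY_k$, the last term in (18) is at most $Cs^{3/4}|Y_k|$, and likewise for $h=\alpha_k\gamma$. By (17) and Cauchy–Schwarz,
$$\nu\big[\mathbf 1_{|V|\le s^{1/4}}(1+\kappa_k^{3/2})\big]\le Cs^{1/16}.$$
Since $|\kappa_k|_4\le C$, the $L^4$-bound in (16) and the cubic remainder both gain a factor $Cs_k^{1/16}$. The quadratic term was already $O(t\alpha_k^2/s_k)$. So $\Lambda$ is replaced by $\sum_k\alpha_k^2s_k^{-2+1/16}\le C$. ∎

*Proof of Proposition 11.* Lemmas 14 and 15 give $|F_n-F_0|\le CtB^{q-1}$ for every $q\ge1$. Thus
$$|F_n^{1/q}-F_0^{1/q}|\le|F_n-F_0|/F_0^{1-1/q}\le Ct.$$
By Minkowski's inequality, $F_n^{1/q}$ is within $Ct$ of $|\mu+W_n|_q$. Likewise, $F_0^{1/q}$ is within $Ct$ of $(\nu[\mathbb E_\gamma|\mu+\gamma|^q])^{1/q}$. ∎

### C. Proofs of the theorems

By (3), $\Sigma^{1/2}\beta^*=\theta_0+\sqrt{nR_*}\,Q_0g$.

*Proof of Theorem 1.* The coordinate $\beta_j^*$ is normal, with mean $\bar\beta_j$ and standard deviation $\tau_j=\sqrt{nR_*}\|Q_0w_j\|\asymp\tau$. Let $Z=(\sum_j\tau_j^q)^{1/q}\asymp\tau m^{1/q}$. Let $\nu$ give mass $\tau_j^q/Z^q$ to the pair
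$$v=w_j/\|Q_0w_j\|,\qquad\mu=(\bar\beta_j-b_j)/\tau_j.$$
This distribution is admissible, and
$$\|\hat\beta-b\|_q=Z|\mu+W_n|_q,\qquad M_q(b)=Z\big(\nu[\mathbb E_\gamma|\mu+\gamma|^q]\big)^{1/q}\ge cZ.$$
Apply Proposition 11 with a small constant multiple of $t$. ∎

*Proof of Theorem 2.* Let $\hat a$ be the expectation of $|y_0-x_0^\top\hat\beta|$ over the test point. By (1),
$$R_p^{\rm adv}(\hat\beta)=R(\hat\beta)+2\delta\|\hat\beta\|_q\hat a+\delta^2\|\hat\beta\|_q^2. \tag{19}$$
Lemma 10 and Theorem 1 give $|R(\hat\beta)-R_*|\le CtR_*$ and $|\|\hat\beta\|_q-M_q|\le tM_q$ with the required probability.

To treat $\hat a$, put $J=\|Q_0z_0\|\asymp\|z_0\|/m$, so that $\mathbb EJ\asymp m^{-1/2}$. Reweight the law of the test point by $J/\mathbb EJ$, and let $\nu$ be the resulting law of
$$v=z_0/J,\qquad\mu=-(y_0-x_0^\top\bar\beta)/(J\sqrt{nR_*}).$$
Splitting at $\|z_0\|=\sqrt m/2$ and using A2 gives $\mathbb E[(z_0^\top b)^2/\|z_0\|]\le C\|b\|^2/\sqrt m$, with the ratio set to zero when $z_0=0$. Hence $\nu[vv^\top]\preceq CmI$, and $\nu$ is admissible for the exponent $1$.

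The event $z_0=0$ contributes equally to $\hat a$ and $a_*$. Therefore
$$\hat a-a_*=\sqrt{nR_*}\;\mathbb EJ\;\big(|\mu+W_n|_1-\nu[\mathbb E_\gamma|\mu+\gamma|]\big).$$
Since $N_1\ge N_q$, Proposition 11 gives $|\hat a-a_*|\le Ct\sqrt{R_*}$ with the required probability. Insert the three estimates into (19), use $2\delta M_q\sqrt{R_*}\le R_*+\delta^2M_q^2$, and rescale $t$. ∎

## VI. Discussion

### A. Related work

*Risk and Euclidean norm.* Hastie et al. [6] derived the risk formula $R_*$ and the limiting $\ell_2$-norm in the proportional regime. Cheng and Montanari [3] extended the risk formula beyond that regime. They allow ill-conditioned covariances and dependent coordinates, with polynomially small failure probabilities. Koehler et al. [7] bound the norm of the interpolator for Gaussian features. Anisotropic local laws for dependent coordinates appear in [8], [9]. They control bilinear forms of the resolvent, whereas the constant in an $\ell_q$-norm depends on the distribution of the coordinate fluctuations.

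*Distribution of the interpolator.* The comparison vector (3), and its use for $\ell_q$-risks, come from [2], [3]. Relative to [2], Theorem 1 drops the independence of the entries, the restrictions on $m/n$ and $\sigma$, and the exceptional set of signals. It also gives the optimal exponential tail. On the other hand, [2] covers all Lipschitz functionals and positive ridge penalties. We answer the question in their Remark 2 only for the ridgeless functionals considered here.

*Adversarial attacks in linear models.* Javanmard et al. [10] give exact asymptotics for Gaussian features and $\ell_2$-attacks. Dohmatob and Scetbon [11] treat general attack norms, also for Gaussian features. With Gaussian features and noise, the mean absolute error is $\sqrt{2R/\pi}$. This identity fails in general, which is why Theorem 2 involves $a_*$.

*Methods.* Exchanging a deterministic penalty for one datapoint at a time follows the martingale interpolation of Cheng and Montanari [3]. Section V is a form of Lindeberg's method. The smoothing, and the reuse of a first estimate as an anti-concentration bound, follow the approach of Bolthausen [12]. The exponent $m^{2/q}$ is familiar from the concentration of Gaussian $\ell_q$-norms [13].

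### B. Limitations

Our constants depend on the condition number of $\Sigma$, so the latent space model of [1] is not covered uniformly in $m$.

The endpoint $q=\infty$ is excluded, because the Gaussian description fails there when $m$ is unrestricted. Take independent random signs for the features and the noise, $\beta=0$, any fixed $n$, and $m\to\infty$. Then $XX^\top/m\to I$ and $\|\hat\beta\|_\infty\le(1+o(1))n/m$. In contrast, $\|\beta^*\|_\infty$ is of order $\sqrt{n\log m}/m$.

## VII. Conclusion

For well-conditioned features whose projections have concentrated lengths, each finite $\ell_q$-norm of the minimum-norm interpolator is described by the Gaussian vector (3). The same is true of the corresponding adversarial risk. The relative error is of order $\min\{n,m-n,m^{2/q}\}^{-1/2}$, with Gaussian tails, throughout the overparameterized region. In particular, the contrast between $\ell_2$- and $\ell_\infty$-attacks found in [1] does not depend on rotational invariance.

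## References

[1] A. H. Ribeiro and T. B. Schön, "Overparameterized linear regression under adversarial attacks," arXiv:2204.06274, 2022.

[2] Q. Han and X. Xu, "The distribution of ridgeless least squares interpolators," arXiv:2307.02044, version of January 2026.

[3] C. Cheng and A. Montanari, "Dimension free ridge regression," *Ann. Statist.*, vol. 52, 2024.

[4] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[5] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[6] T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Ann. Statist.*, vol. 50, 2022.

[7] F. Koehler, L. Zhou, D. J. Sutherland and N. Srebro, "Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting," *NeurIPS*, 2021.

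[8] Z. Fan, R. Ma, E. Paquette and Z. Wang, "Anisotropic local law for non-separable sample covariance matrices," arXiv:2602.17960, 2026.

[9] R. Ma and T. Misiakiewicz, "The anisotropic local law for sample covariance matrices under quadratic-form concentration," arXiv:2609.09440, 2026.

[10] A. Javanmard, M. Soltanolkotabi and H. Hassani, "Precise tradeoffs in adversarial training for linear regression," *COLT*, 2020.

[11] E. Dohmatob and M. Scetbon, "Robust linear regression: Phase-transitions and precise tradeoffs for general norms," arXiv:2308.00556, 2023.

[12] E. Bolthausen, "Exact convergence rates in some martingale central limit theorems," *Ann. Probab.*, vol. 10, 1982.

[13] G. Paouris, P. Valettas and J. Zinn, "Random version of Dvoretzky's theorem in $\ell_p^n$," *Stochastic Process. Appl.*, vol. 127, 2017.

## Appendix: Additional proofs

### A. Proof of Corollary 3

The formula for $M_2$ follows from $M_2^2=r^2n^2/m^2+m\tau^2$. After adjusting $c$, Theorem 1 covers all $t$ below any fixed constant. We may therefore assume that $t$ is large. Then $m\ge2n$, and only the upper bound needs proof.

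Let $\hat\beta_k$ be the minimum-norm interpolator of the first $k$ datapoints, with $\hat\beta_0=0$. Its increments are orthogonal, so on $\mathcal E_n$,
$$\|\hat\beta\|_2^2=\sum_k\frac{(y_k-x_k^\top\hat\beta_{k-1})^2}{\|\Pi_{k-1}x_k\|^2}\le\frac4m\sum_k(y_k-x_k^\top\hat\beta_{k-1})^2.$$
Apply Lemma 10 at each sample size $k$, with $u=m-k$. Outside an event of probability $Ce^{-cm}$, it gives $R(\hat\beta_k)\le C(r^2+\sigma^2)$ for all $k\le n$. When this bound holds at time $k-1$, the $k$-th squared residual has conditional $\psi_1$-norm at most $C(r^2+\sigma^2)$.

Lemma 6 with $u=t^2n\le m$ now yields $\|\hat\beta\|_2^2\le Ct^2M_2^2$ with probability at least $1-Ce^{-ct^2n}$. Dividing $t$ by a constant finishes the proof. ∎

### B. Proof of Proposition 4

Rotational invariance and the inverse Wishart law give
$$\hat\beta\overset{\rm law}=\sigma\big(\chi_n^2/\chi_{d+1}^2\big)^{1/2}U,$$
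where the two chi-square variables and the uniform unit vector $U$ are independent. The density of $\log\chi_k^2$ is at most $C\sqrt k$. Hence $\log\|\hat\beta\|_q$ has density at most $C\sqrt N$. This proves the claim with $b=0$ when $N_q=N$.

Otherwise $q>2$ and $N_q=m^{2/q}$. Take $b=(\tau m^{1/q},0,\dots,0)$, so that $M_q(b)\asymp b_1$. Since $\tau^2=\sigma^2n/(md)$, the representation above gives $|\hat\beta_1|\ge c_1\tau$ with probability at least $1/2$, for a constant $c_1>0$.

Let $\hat\beta'$ be $\hat\beta$ with the sign of its first coordinate reversed. It has the same law as $\hat\beta$, and
$$\big|\,\|\hat\beta-b\|_q^q-\|\hat\beta'-b\|_q^q\big|=(b_1+|\hat\beta_1|)^q-\big|b_1-|\hat\beta_1|\big|^q\ge4b_1^{q-1}|\hat\beta_1|.$$
If both norms are within a factor $1\pm t$ of $M_q(b)$, then $|\hat\beta_1|\le Ct\tau m^{1/q}$. For $t=cm^{-1/q}$ with $c$ small, this contradicts $|\hat\beta_1|\ge c_1\tau$. So at least one of the two norms deviates with probability at least $1/2$. As they have the same law, each deviates with probability at least $1/4$. ∎
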